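# Exact worst-case errors in recovering long-tailed densities from the scaled Laplace transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recovery of a function on the half-line from finitely many exact values of its Laplace transform is studied in the $L_2$-norm, over Sobolev balls of integer order $s\ge1$ with weight $(1+x)^\gamma$, $\gamma>1/2$. The optimal error is expressed through the group delay of the Blaschke product of the nodes. The expression is asymptotically exact as the error tends to zero, uniformly over all sets of positive nodes. For probability densities, $2\gamma>s$, and the nodes $\ln b,\dots,\alpha\ln b$ of the scaled Laplace transform, the smallest error over all methods and all $b$ is asymptotic to $C(\alpha^2\ln\alpha)^{-s\gamma/(2\gamma+s)}$. The constant $C$ and the optimal $b$ are found. In the same range, any fixed number of scales loses a power of $\alpha$ against freely chosen nodes. The order of the minimax mean integrated squared error among estimates affine in the empirical Laplace transform is also obtained for every set of nodes.

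*Keywords:* Scaled Laplace transform; Optimal recovery; Long-tailed density; Müntz–Jackson theorem; Lower bound

## 1. Introduction

In this paper we determine how accurately a long-tailed density can be recovered from the data used by the estimate of Elmagbri and Mnatsakanov [1].

That estimate, $\hat f_{\alpha,b}$, applies the inversion formula of Mnatsakanov et al. [2] to the empirical Laplace transform at the points $0,\ln b,\dots,\alpha\ln b$. A pointwise mean squared error of order $n^{-4/5}$ is derived in [1] for $\alpha\sim n^{2/5}$, under conditions that force an exponential tail. For long tails, such as the Pareto tail in their simulations, the authors advise moving $b$ towards 1. We ask how close to 1 it should be, what accuracy is then possible, and what is lost by using equally spaced nodes.

For fixed $b$ the data are Hausdorff moments. Their inversion by Legendre polynomials was analysed by Talenti [3], and noisy moments were studied by Pham Ngoc [4] and Gerth et al. [5]. Unequal spacing was advocated, in the form of fractional moments, by Novi Inverardi and Tagliani [6].

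The closest earlier result for arbitrary nodes is Newman's Müntz–Jackson theorem ([7], [8, Chapter 11]). It expresses the worst-case error of approximation by arbitrary powers on $[0,1]$ through a Blaschke product, up to constant factors. On the half-line its classes carry exponential weights. For polynomial tails, the closest work we know is that of Hu and Yu [9] on scaled Laguerre expansions, which correspond to one repeated node. They prove upper bounds and choose the scale by balancing truncation errors in space and in frequency. The same balancing idea appears in Section 4.

Our main result is a Müntz–Jackson theorem for polynomial weights that holds for all sets of positive nodes and has an asymptotically exact constant. We know of no earlier result of this kind. The group delay that enters it is familiar from the theory of rational orthonormal bases (Ninness et al. [10]). The use of the Blaschke product follows Newman, and localization and wave packets are standard tools of phase-space analysis (Fefferman [11]).

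For twice differentiable densities with $\gamma>1$, the consequences are as follows. The worst-case error of the inversion in [1] is at least of order $(\alpha\ln\alpha)^{-\gamma/(\gamma+1)}$, whatever $b$ is. The best possible order from the same kind of data is $(\alpha^2\ln\alpha)^{-\gamma/(\gamma+1)}$. With $\alpha$ free nodes it is $\alpha^{-\min(2,\gamma)}$, apart from a logarithm at $\gamma=2$.

Section 2 fixes the notation. Section 3 contains the theorem for arbitrary nodes, and Section 4 applies it to the choice of $b$ and of the nodes. Estimation from a sample is treated in Section 5, and Section 6 discusses the scope of the results.

## 2. Preliminaries and notation

Fix an integer $s\ge1$ and a number $\gamma>1/2$, and put
$$w(x)=(1+x)^\gamma,\qquad m(\xi)=(1+\xi^{2s})^{1/2}.$$
We write $\|\cdot\|$ for the $L_2$-norm and $\mathscr L_\lambda f=\int_0^\infty e^{-\lambda x}f(x)\,dx$. Let $H$ be the Hilbert space of real functions on $\mathbb R_+=[0,\infty)$ with
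$$\|f\|_H^2=\int_0^\infty\{f(x)^2+f^{(s)}(x)^2\}\,w(x)^2\,dx<\infty .$$
No condition is imposed at $x=0$. The Sobolev inequalities on unit intervals, together with $\gamma>1/2$, give
$$\sum_{k\le s}\|wf^{(k)}\|+\sup|f|+\int_0^\infty|f|\le C\|f\|_H. \tag{1}$$
Hence restrictions of $C_c^\infty(\mathbb R)$ functions are dense in $H$. By (1) and Rellich's theorem, the seminorm
$$|f|_*=\sum_{k<s}\|(1+x)^{\gamma-1}f^{(k)}\|$$
tends to zero along every weakly null sequence in $H$.

The probability densities form a closed convex subset of $H$. Let $f_0$ be the one of least norm, and let $M_0=\|f_0\|_H$. Fix $M>M_0$ and define
$$\mathcal W=\{f:\|f\|_H\le1\},\qquad \mathcal F=\{f\text{ a density}:\|f\|_H\le M\},\qquad M_*=\sqrt{M^2-M_0^2}.$$
For example, the Pareto density $2(1+x)^{-3}$ belongs to $H$ when $\gamma<5/2$.

A *design* is a finite nonempty set of nodes $\Lambda\subset(0,\infty)$. The optimal error on a class $\mathcal C$ is
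$$\mathcal E(\Lambda,\mathcal C)=\inf_\Psi\,\sup_{f\in\mathcal C}\big\|f-\Psi\big((\mathscr L_\lambda f)_{\lambda\in\Lambda\cup\{0\}}\big)\big\|,$$
where $\Psi$ ranges over all maps into $L_2(\mathbb R_+)$. One admissible method is the orthogonal projection $P_\Lambda$ onto the span of the functions $e^{-\lambda x}$, $\lambda\in\Lambda$:
$$P_\Lambda f(x)=\sum_{\lambda\in\Lambda}y_\lambda e^{-\lambda x},\qquad \sum_{\lambda'\in\Lambda}\frac{y_{\lambda'}}{\lambda+\lambda'}=\mathscr L_\lambda f,\quad\lambda\in\Lambda. \tag{2}$$

With each design we associate
$$B(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z+\lambda},\qquad \tau(\xi)=\sum_{\lambda\in\Lambda}\frac{2\lambda}{\lambda^2+\xi^2},\qquad R(\Lambda)=\min_{\xi\ge0}\,m(\xi)\,w(\tau(\xi)). \tag{3}$$
The function $\beta(\xi)=B(i\xi)$ has modulus one and satisfies $\beta'=-i\tau\beta$, so $\tau$ is the group delay of $B$. On $(0,\infty)$ the function $\tau$ decreases and $\xi^2\tau(\xi)$ increases. We also note that, for each $\delta>0$,
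$$m(\xi)w(\ell)\le C_\delta(\ell\xi)^{s+\gamma}\qquad\text{if }\ell,\xi\ge\delta. \tag{4}$$

Elements of $L_2(\mathbb R_+)$ are extended by zero. The Fourier transform is $\hat u(\eta)=\int e^{-i\eta x}u(x)\,dx$, and $S_\Omega$ is the Fourier multiplier with symbol $\mathbf 1_{[-\Omega,\Omega]}$. Let $U$ be the unitary multiplier with symbol $\beta$. By the Paley–Wiener theorem and Blaschke factorization in the Hardy space of the right half-plane,
$$UL_2(\mathbb R_+)=\{g\in L_2(\mathbb R_+):\mathscr L_\lambda g=0\text{ for all }\lambda\in\Lambda\}. \tag{5}$$

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $s,\gamma,M$ and on fixed auxiliary parameters. They never depend on the design.

## 3. Worst-case errors of $P_\Lambda$

In this section we show that the number $R=R(\Lambda)$ governs the optimal error.

**Theorem 1.** *As $R(\Lambda)\to\infty$, uniformly over all designs:*

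*(i)*
$$\mathcal E(\Lambda,\mathcal W)\sim\sup_{f\in\mathcal W}\|f-P_\Lambda f\|\sim\frac1{R(\Lambda)};$$

*(ii)*
$$\frac{(1-o(1))M_*}{\sqrt3\,R(\Lambda)}\le\mathcal E(\Lambda,\mathcal F)\le\sup_{f\in\mathcal F}\|f-P_\Lambda f\|\le\frac{(1+o(1))M_*}{R(\Lambda)}.$$

*Moreover, the two middle quantities in (ii) are $\asymp1/R(\Lambda)$ for all designs.*

The proof rests on three lemmas. The first two say that the data see an oscillation of frequency $\xi$ located at $x$ if $x<\tau(\xi)$, and miss it if $x>\tau(\xi)$. The third deals with positivity.

**Lemma 2.** *Let $0<\delta\le1$, $\nu>0$, and let $\chi$ be smooth and supported in $[-1,1]$. Suppose that $\ell,\Omega>0$ satisfy $(1+\delta)\ell\le\tau((1+\delta)\Omega)$. Then every $g$ in the space (5) satisfies*
$$\|S_\Omega(\chi(\cdot/\ell)g)\|\le C(\ell\Omega)^{-\nu}\|g\|,$$
*where $C$ depends only on $\delta$, $\nu$ and bounds for finitely many derivatives of $\chi$.*

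**Lemma 3.** *Let $\varphi\in C_c^\infty((1,\infty))$ and let $J\ge1$ be an integer. Suppose that $\ell\ge\tau(\xi)$ and $\rho=\ell\xi\ge1$, and put $v(x)=\varphi(x/\ell)e^{i\xi x}$. There is a Schwartz function $g$, vanishing for $x\le0$, such that $\mathscr L_\lambda g=0$ for all $\lambda\in\Lambda\cup\{0\}$ and*
$$|(g-v)^{(k)}(x)|\le C\rho^{-J}\ell^{-k}(1+|x|/\ell)^{-J},\qquad 0\le k\le J. \tag{6}$$
*Here $C$ depends only on $\varphi$ and $J$.*

**Lemma 4.** *Consider a sequence of triples $(\Lambda,\ell,\xi)$ with $\ell\ge\tau(\xi)$, $\ell\xi\to\infty$ and $m(\xi)w(\ell)\to\infty$. Then, for every fixed integer $N\ge1$,*
$$\mathcal E(\Lambda,\mathcal W)\ge\frac{1-o(1)}{w(\ell)m(\xi)},\qquad \mathcal E(\Lambda,\mathcal F)\ge\frac{(1-o(1))M_*}{w(\ell)\{m(N\xi)^2+2/N\}^{1/2}}.$$

**Proof of Lemma 2.** Rescaling $x$ and $\Lambda$, we may take $\ell=1$. The claim is trivial for bounded $\Omega$, so let $\Omega$ be large. Put $\Omega'=(1+\delta)\Omega$ and $\sigma=(2\nu/\delta)\ln\Omega$.

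For $z=\sigma+i\eta$ with $|\eta|\le\Omega'$ we have $|\lambda+z|\le(1+\sigma/\Omega)|\lambda+i\Omega'|$. Therefore
$$|B(z)|=\prod_{\lambda}\Big(1-\frac{4\sigma\lambda}{|\lambda+z|^2}\Big)^{1/2}\le\exp\Big\{-\frac{\sigma\tau(\Omega')}{(1+\sigma/\Omega)^2}\Big\}\le e^{-\sigma(1+\delta/2)}. \tag{7}$$
Write $e^{-\sigma x}g=g_1+g_2$, where $g_1=S_{\Omega'}(e^{-\sigma x}g)$. By (5), the Laplace transform of $g$ is $B$ times that of a function in $L_2(\mathbb R_+)$ of norm $\|g\|$. Thus (7) gives $\|g_1\|\le e^{-\sigma(1+\delta/2)}\|g\|$. Also $\|g_2\|\le\|g\|$.

With $\chi_\sigma=e^{\sigma x}\chi$ we have $\chi g=\chi_\sigma g_1+\chi_\sigma g_2$, and
$$\|\chi_\sigma g_1\|\le Ce^{-\sigma\delta/2}\|g\|=C\Omega^{-\nu}\|g\|.$$
Since $\hat g_2$ vanishes on $[-\Omega',\Omega']$, Young's inequality gives, for each $j\ge2$,
$$\|S_\Omega(\chi_\sigma g_2)\|\le\|g\|\int_{|\eta|\ge\delta\Omega}|\hat\chi_\sigma(\eta)|\,d\eta\le C_je^\sigma\sigma^j\Omega^{1-j}\|g\|.$$
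As $e^\sigma=\Omega^{2\nu/\delta}$, a sufficiently large $j$ completes the proof. □

**Proof of Lemma 3.** Rescale so that $\ell=1$. Then $\xi=\rho$ and $\tau(\rho)\le1$. The monotonicity properties of $\tau$, and Leibniz's rule applied to $2\lambda(\lambda+i\eta)^{-1}(\lambda-i\eta)^{-1}$, give
$$\tau(\eta)\le\max(1,\rho^2/\eta^2),\qquad|\tau^{(k)}(\eta)|\le(k+1)!\,\tau(\eta)|\eta|^{-k}. \tag{8}$$
From $\beta'=-i\tau\beta$ it follows that $|\beta^{(k)}(\eta)|\le C_k(1+\rho^2/\eta^2)^k$. Consequently
$$\big|(\eta^{2J}\beta(\eta))^{(k)}\big|\le C\rho^{2J}(1+|\eta|)^{2J},\qquad k\le J. \tag{9}$$
Let $Q$ be the multiplier with symbol $\eta^{2J}\beta(\eta)$. Call a function *negligible* if each of its Schwartz seminorms is $O(\rho^{-\nu})$ for every $\nu$, uniformly in $\Lambda$.

Choose $\varepsilon>0$ with $\operatorname{supp}\varphi\subset[1+3\varepsilon,\infty)$, and $\theta\in(0,1)$ with $(1-\theta)^{-2}\le1+\varepsilon$. Let $\omega\in C_c^\infty((1-\theta,1+\theta))$ equal 1 near the point 1. Define a Schwartz function $u$ by
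$$\hat u(\eta)=\overline{\beta(\eta)}\,\eta^{-2J}\omega(\eta/\rho)\,\hat\varphi(\eta-\rho).$$
The Fourier transform of $v-Qu$ is $(1-\omega(\eta/\rho))\hat\varphi(\eta-\rho)$, so $v-Qu$ is negligible.

Next we bound $u$ for $x\le\varepsilon$. We have
$$u^{(k)}(x)=\frac1{2\pi}\int\varphi(y)e^{i\rho y}\int\overline{\beta(\eta)}e^{i\eta(x-y)}\,(i\eta)^k\eta^{-2J}\omega(\eta/\rho)\,d\eta\,dy.$$
Write $\overline{\beta(\eta)}e^{i\eta(x-y)}=e^{i\Phi(\eta)}$. By (8), on the support of the integrand,
$$\Phi'(\eta)=\tau(\eta)+x-y\le x-2\varepsilon\le-\varepsilon,\qquad\Phi^{(j+1)}(\eta)=O(\rho^{-j}),\quad j\ge1.$$
Each integration by parts in $\eta$ therefore gains a factor $C/\{\rho(1+|x|)\}$. Take a fixed smooth $\chi$ that equals 0 for $x\le0$ and 1 for $x\ge\varepsilon$. We have shown that $(1-\chi)u$ is negligible.

Put $g=Q(\chi u)$. This is a Schwartz function supported in $\mathbb R_+$. Its Laplace transform is $(-1)^Jz^{2J}B(z)$ times that of $\chi u$, and so vanishes on $\Lambda\cup\{0\}$. Finally,
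$$g-v=(Qu-v)-Q((1-\chi)u).$$
The first term is negligible. The second satisfies the bound in (6) by (9) and Fourier inversion. □

**Proof of Lemma 4.** Fix $\delta>0$, an integer $J>s+\gamma+1$, and $0\le\varphi\in C_c^\infty((1,1+\delta))$ with $\|\varphi\|=1$. Put $\rho=\ell\xi$. For $1\le k\le N$, let $g_k$ be given by Lemma 3 at the frequency $k\xi$. This is allowed because $\tau(k\xi)\le\ell$.

Since $w(x)\le w(\ell)(1+x/\ell)^\gamma$ and $\ell^{-1}\le\xi$, any function satisfying the bounds in (6) has
$$L_2\text{-norm } o(\sqrt\ell)\quad\text{and}\quad H\text{-norm } o\big(\sqrt\ell\,w(\ell)m(\xi)\big). \tag{10}$$
Let $F$ be a fixed nonconstant real trigonometric polynomial, and let a bar denote the mean over a period. Leibniz's rule and the Riemann–Lebesgue lemma give, uniformly in $\vartheta$,
$$\|\varphi(x/\ell)F(\xi x+\vartheta)\|_H^2\le(1+o(1))(1+\delta)^{2\gamma}\,\ell\,w(\ell)^2\Big\{\overline{F^2}+\xi^{2s}\,\overline{(F^{(s)})^2}\Big\}. \tag{11}$$

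Take $g=\operatorname{Re}g_1$. Then $\|g\|^2\sim\ell/2$, and (10) and (11) with $F=\cos$ yield
$$\|g\|_H\le(1+o(1))(1+\delta)^\gamma w(\ell)m(\xi)\|g\|.$$
The functions $\pm g/\|g\|_H\in\mathcal W$ have the same data, so $\mathcal E(\Lambda,\mathcal W)\ge\|g\|/\|g\|_H$. Letting $\delta\to0$ proves the first inequality.

For the second, use the Fejér kernel $F(y)=1+\sum_{k=1}^Na_k\cos ky\ge0$, where $a_k=2(1-k/(N+1))$. Put
$$V=\frac12\sum_{k=1}^Na_k^2=\frac{N(2N+1)}{3(N+1)}\ge\frac N2,\qquad D=w(\ell)\{m(N\xi)^2+2/N\}^{1/2}.$$
Define $t$ by $t\sqrt{\ell V}=(1+\delta)^{-\gamma-1}M_*/D$, and for $x\ge0$ let
$$q_\vartheta(x)=t\Big\{\varphi(x/\ell)+C_1\rho^{-J}(1+x/\ell)^{-J}+\sum_{k=1}^Na_k\operatorname{Re}\big(e^{ik\vartheta}g_k(x)\big)\Big\}.$$
If the constant $C_1$ is large enough, the expression in braces equals $\varphi(x/\ell)F(\xi x+\vartheta)$ plus a nonnegative function satisfying the bounds in (6). Hence $q_\vartheta\ge0$. The braces in (11) are at most $1+Vm(N\xi)^2$, so
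$$\sup_\vartheta\|q_\vartheta\|_H\le(1+o(1))M_*/(1+\delta).$$

The mass $\mu=\int q_\vartheta$ does not depend on $\vartheta$, and
$$\mu\lesssim\sqrt\ell/D\le D^{1/(2\gamma)-1}\to0.$$
Thus $f^\vartheta=(1-\mu)f_0+q_\vartheta$ is eventually a density. The functions $q_\vartheta$ are bounded in $H$ and tend to zero in $L_2$ uniformly in $\vartheta$. They therefore tend to zero weakly in $H$, along any choice of $\vartheta$. It follows that, eventually and for all $\vartheta$,
$$\|f^\vartheta\|_H^2=M_0^2+\|q_\vartheta\|_H^2+o(1)\le M^2 .$$

So all $f^\vartheta$ belong to $\mathcal F$, and they have the same data. For any $u\in L_2(\mathbb R_+)$, orthogonality in $\vartheta$ gives
$$\frac1{2\pi}\int_0^{2\pi}\|f^\vartheta-u\|^2d\vartheta\ge\frac{t^2}2\sum_{k=1}^Na_k^2\|g_k\|^2\sim t^2\ell V.$$
Letting $\delta\to0$ proves the second inequality. □

**Proof of Theorem 1.** *Step 1: lower bounds.* Suppose only that $R(\Lambda)\le r$, where $r\to\infty$. Let $\xi_*$ attain the minimum in (3), and choose $\ell_*\ge\tau(\xi_*)$ with $m(\xi_*)w(\ell_*)=r$. For a small fixed $\delta$, put $\xi=\max(\xi_*,\delta)$ and $\ell=\max(\ell_*,\delta)$. Then $\ell\ge\tau(\xi)$ and
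$$r\le m(\xi)w(\ell)\le(1+C\delta)r.$$
By (4), $\ell\xi\to\infty$. Apply Lemma 4 with $N=1$, use $m^2+2\le3m^2$, and let $\delta\to0$. This gives
$$\mathcal E(\Lambda,\mathcal W)\ge\frac{1-o(1)}r,\qquad\mathcal E(\Lambda,\mathcal F)\ge\frac{(1-o(1))M_*}{\sqrt3\,r}.$$
The sequence of designs was arbitrary, so these bounds are uniform. Taking $r=R$ gives the lower bounds in (i) and (ii). Taking $r=\max(R,r_0)$ with a large constant $r_0$ gives $\mathcal E(\Lambda,\mathcal F)\gtrsim1/R$ for all designs, because $R\ge1$.

*Step 2: localization.* We show that for every small $\delta>0$, all $R\ge R_\delta$ and all $f\in H$,
$$R\,\|f-P_\Lambda f\|\le(1+C\delta)\|f\|_H+C_\delta|f|_*, \tag{12}$$
where $C$ does not depend on $\delta$.

Choose a real $\psi\in C_c^\infty((-1,1))$ with $\sum_{j\in\mathbb Z}\psi(y-j)^2=1$. For $j\ge0$ put
$$\chi_j(x)=\psi\big(\delta^{-1}\ln(1+x)-j\big),\qquad\ell_j=e^{(j+1)\delta}-1,\qquad w_j=e^{\gamma(j-1)\delta},$$
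with $\chi_j=0$ for $x\le-1$. Then $\sum_{j\ge0}\chi_j^2=1$ on $\mathbb R_+$. The functions $\chi_j(\ell_j\,\cdot)$ are supported in $[-1,1]$, and their derivatives are bounded uniformly in $j$. Moreover, $w\ge w_j$ on the support of $\chi_j$, and $w((1+\delta)\ell_j)\le e^{3\gamma\delta}w_j$.

Let $u_j=\chi_jf$ and $n_j^2=w_j^2(\|u_j\|^2+\|u_j^{(s)}\|^2)$, with norms taken on $\mathbb R_+$. At most two of the supports contain any given point, and $|\chi_j^{(k)}|\le C_\delta/(1+x)$ on $\mathbb R_+$ for $1\le k\le s$. Leibniz's rule therefore gives
$$\Big(\sum_jn_j^2\Big)^{1/2}\le\|f\|_H+C_\delta|f|_*. \tag{13}$$
The function $g=f-P_\Lambda f$ belongs to (5), and $\|g\|^2=\langle f,g\rangle=\sum_j\langle u_j,\chi_jg\rangle$. Put $R'=e^{-(3\gamma+s)\delta}R$. There are three kinds of terms.

(a) If $j\ge1$ and $w_jm(\delta)\ge R'$, then directly
$$|\langle u_j,\chi_jg\rangle|\le m(\delta)\,n_j\|\chi_jg\|/R'.$$

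(b) If $j\ge1$ and $w_jm(\delta)<R'$, define $\Omega_j>\delta$ by $w_jm(\Omega_j)=R'$. There are $O_\delta(\ln R)$ such indices. Since
$$m((1+\delta)\Omega_j)\,w((1+\delta)\ell_j)\le R,$$
the definition of $R$ forces $(1+\delta)\ell_j\le\tau((1+\delta)\Omega_j)$. By (4), $R'\le C_\delta(\ell_j\Omega_j)^{s+\gamma}$. Lemma 2 thus gives $\|S_{\Omega_j}(\chi_jg)\|\le C_\delta R^{-2}\|g\|$. The function $u_j$ vanishes near 0, so Plancherel's theorem gives $\|u_j-S_{\Omega_j}u_j\|\le n_j/R'$. Hence
$$|\langle u_j,\chi_jg\rangle|\le n_j\|\chi_jg\|/R'+C_\delta R^{-2}\|f\|\,\|g\|. \tag{14}$$

(c) For $j=0$, extend $u_0$ to $\tilde u_0$ on $\mathbb R$ by higher-order reflection, so that $\|\tilde u_0^{(k)}\|\le C_s\|u_0^{(k)}\|$ for $k=0,s$. This does not change the inner product, since $g$ vanishes for $x<0$. Define $\Omega_*$ by $m(\Omega_*)=2^{-\gamma}R$. Then $\tau(\Omega_*)\ge1$, and so $\tau(\xi)\ge(\Omega_*/\xi)^2$ for $\xi\ge\Omega_*$. For $\delta<1/9$, the number $\Omega_0=\Omega_*/(3\sqrt\delta)$ therefore satisfies $(1+\delta)\ell_0\le\tau((1+\delta)\Omega_0)$, and Lemma 2 applies as in (b). Also $\Omega_0^s\sim(3\sqrt\delta)^{-s}2^{-\gamma}R$, so for small $\delta$ and large $R$,
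$$\|\tilde u_0-S_{\Omega_0}\tilde u_0\|\le C_s\Omega_0^{-s}n_0/w_0\le n_0/R'.$$
Thus (14) holds for $j=0$ as well.

Summing over $j$, and using the Cauchy–Schwarz inequality, (13) and $\sum_j\|\chi_jg\|^2=\|g\|^2$, we obtain (12).

*Step 3: a fixed function.* For each fixed $f\in H$,
$$R\,\|f-P_\Lambda f\|\to0\qquad\text{as }R\to\infty. \tag{15}$$
By (1) and (12), it suffices to prove this when $f$ is the restriction of some $\tilde f\in C_c^\infty(\mathbb R)$. Choose a smooth $\chi$ that equals 1 on the support of $\tilde f$ and is supported in some interval $[-\ell,\ell]$. Define $\Omega\asymp R^{1/s}$ by $m(2\Omega)w(2\ell)=R$. Then $2\ell\le\tau(2\Omega)$. For $g=f-P_\Lambda f$, Lemma 2 with $\delta=1$ gives
$$\|g\|^2=\langle\tilde f,\chi g\rangle\le\|\tilde f-S_\Omega\tilde f\|\,\|\chi g\|+\|\tilde f\|\,\|S_\Omega(\chi g)\|=O(R^{-2})\|g\|.$$

*Step 4: upper bounds.* Let $R(\Lambda_k)\to\infty$ and let $(f_k)_{k\ge1}$ be bounded in $H$. Passing to a subsequence, assume that $f_k\to f$ weakly. Apply (15) to $f$ and (12) to $f_k-f$, and then let $\delta\to0$. We get
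$$\limsup R(\Lambda_k)^2\|f_k-P_{\Lambda_k}f_k\|^2\le\limsup\|f_k-f\|_H^2=\limsup\|f_k\|_H^2-\|f\|_H^2 .$$
For $f_k\in\mathcal W$ the right side is at most 1. For $f_k\in\mathcal F$ the weak limit is a density, so the right side is at most $M^2-M_0^2$. This proves (i) and (ii). For bounded $R$, the upper bound in the last assertion follows from $\|f-P_\Lambda f\|\le M$. □

## 4. Choice of the scale $b$ and of the nodes

In this section we consider the design of the scaled Laplace transform,
$$\Lambda_{\alpha,b}=\{c,2c,\dots,\alpha c\},\qquad c=\ln b>0,$$
which we call a *grid*. Put $p=2\gamma/s$. For $p>1$ define
$$A_p=\frac{2p^p(p-1)^{2-p}}{p+1},\qquad T_\alpha=(A_p\,\alpha^2\ln\alpha)^{1/(p+1)},\qquad c_\alpha=\frac{2(p-1)}{p+1}\,\frac{\ln\alpha}{T_\alpha}.$$

**Theorem 5.** *(i) If $2\gamma>s$, then as $\alpha\to\infty$,*
$$\inf_{b>1}\mathcal E(\Lambda_{\alpha,b},\mathcal F)\sim M_*T_\alpha^{-\gamma}=M_*\,(A_p\,\alpha^2\ln\alpha)^{-s\gamma/(2\gamma+s)}. \tag{16}$$
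*A sequence $b=b(\alpha)$ attains (16) if and only if $\ln b\sim c_\alpha$. For such $b$ the projection (2) attains it.*

*(ii) If $2\gamma\le s$, the infimum is $\asymp\alpha^{-\gamma}$, and this order is attained at $\ln b=1/\alpha$.*

For example, when $s=\gamma=2$, the optimal error is asymptotic to $M_*(\frac83\alpha^2\ln\alpha)^{-2/3}$.

The approximation $f_{\alpha,b}$ and the estimate $\hat f_{\alpha,b}$ of [1] depend on $x$ only through the integer part $[\alpha b^{-x}]$, and they vanish where it is zero. Let $\mathcal S_{\alpha,b}$ be the set of all functions on $\mathbb R_+$ with these two properties.

**Proposition 6.** *For all $\alpha\ge2$ and $b>1$ there is $f\in\mathcal F$ such that*
$$\inf_{u\in\mathcal S_{\alpha,b}}\|f-u\|\gtrsim(\alpha\ln\alpha)^{-\gamma/(\gamma+1)}.$$

For all $s$ and $\gamma$ under consideration, this exceeds the error in Theorem 5 by a power of $\alpha$. The next result measures the further gain from changing the nodes.

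**Theorem 7.** *Let $\alpha\to\infty$.*

*(i) Over all designs with at most $\alpha$ nodes,*
$$\inf_\Lambda\mathcal E(\Lambda,\mathcal F)\asymp\begin{cases}\alpha^{-\min(s,\gamma)},&\gamma\ne s,\\(\alpha/\ln\alpha)^{-s},&\gamma=s.\end{cases}$$

*(ii) Let $2\gamma>s$ and fix $k\ge1$. Over those designs with at most $\alpha$ nodes that are unions of $k$ grids,*
$$(\alpha\ln\alpha)^{-\kappa_k}\lesssim\inf_\Lambda\mathcal E(\Lambda,\mathcal F)\lesssim\alpha^{-\kappa_k},\qquad\frac1{\kappa_k}=\frac1s+\frac1{2\gamma\sum_{j=0}^{k-1}(p-1)^j}.$$
*The exponents $\kappa_k$ increase strictly to $\min(s,\gamma)$.*

Thus, when $2\gamma\le s$, one scale gives the order of the best design. When $2\gamma>s$, no fixed number of scales does. Table 1 lists some values.

**Table 1.** Exponents $\kappa$ in the error $\alpha^{-\kappa}$ for $s=2$, ignoring logarithms.

| $\gamma$ | Inversion in [1], any $b$ | Best method, one scale | Two scales | Free nodes |
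|---|---|---|---|---|
| $1$ | at most $1/2$ | $1$ | $1$ | $1$ |
| $3/2$ | at most $3/5$ | $6/5$ | $18/13$ | $3/2$ |
| $2$ | at most $2/3$ | $4/3$ | $8/5$ | $2$ |
| $4$ | at most $4/5$ | $8/5$ | $32/17$ | $2$ |

**Proof of Theorem 5.** For a grid and $\xi>0$,
$$\frac{c\alpha^2}{\alpha^2c^2+\xi^2}\le\tau(\xi)\le\frac{c\alpha(\alpha+1)}{\xi^2},\qquad\Big|\tau(\xi)-\frac1c\ln\Big(1+\frac{\alpha^2c^2}{\xi^2}\Big)\Big|\le\frac2\xi. \tag{17}$$
The last bound compares a sum with an integral: the function $y\mapsto2cy/(c^2y^2+\xi^2)$ has total variation $2/\xi$ on $\mathbb R_+$.

(i) Write $T=T_\alpha$ and $L=\ln\alpha$. The definitions give
$$\alpha c_\alpha=\alpha^{(p-1)/(p+1)+o(1)},\qquad\frac{2\ln(\alpha c_\alpha)}{c_\alpha}\sim T,\qquad\frac{p^p}{(p-1)^{p-1}}\,c_\alpha\alpha^2=T^p. \tag{18}$$

Suppose that $c\sim c_\alpha$. We bound $m(\xi)w(\tau(\xi))$ from below in three ranges, using (17) and (18).

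- If $\xi\le L^{2p}$, then $\tau(\xi)\ge\tau(L^{2p})\sim T$.
- If $L^{2p}\le\xi\le L\alpha c$, then $\tau(\xi)\ge1/(2cL^2)\gtrsim T/L^3$ and $m(\xi)\ge L^{4\gamma}$. The product is $\gtrsim L^\gamma T^\gamma$.
- If $\xi\ge L\alpha c$, then $\tau(\xi)\ge y:=c\alpha^2/\{(1+L^{-2})\xi^2\}$. Since $\min_{y>0}(1+y)^p/y=p^p/(p-1)^{p-1}$,
$$m(\xi)w(\tau(\xi))\ge\Big\{\frac{c\alpha^2}{1+L^{-2}}\,\frac{(1+y)^p}y\Big\}^{s/2}\ge(1-o(1))T^\gamma .$$

Hence $R\ge(1-o(1))T^\gamma$. By Theorem 1(ii), the error of the projection is at most $(1+o(1))M_*T^{-\gamma}$.

For the lower bound, fix $t>0$. If $c\le tc_\alpha$, take
$$\ell=1/(p-1),\qquad\xi^2=(p-1)\,tc_\alpha\,\alpha(\alpha+1).$$
Then $\tau(\xi)\le\ell$, $\xi\to\infty$ and $m(\xi)w(\ell)\sim t^{s/2}T^\gamma$. Lemma 4 with $N=1$ gives
$$\mathcal E(\Lambda_{\alpha,b},\mathcal F)\ge(1-o(1))\,t^{-s/2}M_*T^{-\gamma}. \tag{19}$$
If $c\ge tc_\alpha$, fix $N$ and take $\xi=N^{-2}$. The function $y^{-1}\ln(1+y^2)$ decreases for $y\ge3$, so for large $\alpha$,
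$$\tau(\xi)\le\ell:=\frac1{tc_\alpha}\ln\Big(1+\frac{\alpha^2t^2c_\alpha^2}{\xi^2}\Big)+\frac2\xi\sim\frac Tt.$$
Apply Lemma 4, and then let $N\to\infty$. Since $m(1/N)^2+2/N\to1$, we obtain
$$\mathcal E(\Lambda_{\alpha,b},\mathcal F)\ge(1-o(1))\,t^{\gamma}M_*T^{-\gamma}. \tag{20}$$
With $t=1$, the bounds (19) and (20) cover every $b$ and prove (16). With $t<1$ in (19) and $t>1$ in (20), they show that $c\sim c_\alpha$ is necessary.

(ii) For $c=1/\alpha$, (17) gives $m(\xi)w(\tau(\xi))\gtrsim\alpha^\gamma(1+\xi^2)^{s/2-\gamma}\ge\alpha^\gamma$. For any design with $\alpha$ nodes, $\tau(1)\le\alpha$, and so $R\lesssim\alpha^\gamma$. Theorem 1 completes the proof. □

**Proof of Proposition 6.** Put $h=1/(\alpha c)$. Apart from the point 0, the half-line splits into intervals of length at least $h$ on which every $u\in\mathcal S_{\alpha,b}$ is constant. Indeed, $c^{-1}\ln(1+1/j)\ge h$ for $1\le j<\alpha$.

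Since $M>M_0$, mollifying and renormalizing $f_0$ produces a fixed continuously differentiable $f_1\in\mathcal F$. There is a bounded interval $I$ on which $|f_1'|\ge\varepsilon_1>0$. Let $h'=\min(h,|I|/4)$. The intervals of constancy cut $I$ into pieces, and those of length at least $h'$ cover at least half of $I$. A piece of length $l$ contributes at least $\varepsilon_1^2l^3/12$ to $\|f_1-u\|^2$. Hence $\|f_1-u\|\gtrsim\min(h,1)$.

Next, $u$ vanishes beyond $\ell=\max(1,h\alpha\ln\alpha)$. Fix a nonzero $0\le\varphi\in C_c^\infty((1,2))$ and let $q=\varepsilon\ell^{-\gamma-1/2}\varphi(\cdot/\ell)$. Both $\|q\|_H$ and $\int q$ are $O(\varepsilon)$. For a small fixed $\varepsilon$, the function $f_2=(1-\int q)f_0+q$ therefore belongs to $\mathcal F$, and $\|f_2-u\|\ge\|q\|\gtrsim\ell^{-\gamma}$.

Use $f_1$ if $h\ge(\alpha\ln\alpha)^{-\gamma/(\gamma+1)}$, and $f_2$ otherwise. □

**Proof of Theorem 7.** By Theorem 1 it suffices to estimate the largest possible $R$.

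(i) We have $\tau(\xi)\le\alpha/\xi$. Taking $\xi=1$ and $\xi=\alpha$ gives $R\lesssim\alpha^{\min(s,\gamma)}$. If $\gamma=s$, then $1+\tau(\xi)\ge R^{1/s}/(1+\xi)$. Integrating over $[0,R^{1/s}]$ and using $\int_0^\infty\tau\le\pi\alpha$, we get $R^{1/s}\lesssim\alpha/\ln\alpha$.

Conversely, let $r$ be large. For every $j\ge0$ with $2^j\le r^{1/s}$, place $\lceil r^{1/\gamma}2^{j(1-s/\gamma)}\rceil$ nodes in $[2^j,2^{j+1})$. Then $\tau(\xi)\gtrsim(r\xi^{-s})^{1/\gamma}$ for $1\le\xi\le r^{1/s}$. For smaller $\xi$ we have $\tau(\xi)\ge\tau(1)$, and for larger $\xi$ we have $m(\xi)\ge r$. Thus $R\gtrsim r$. The number of nodes is of order $r^{1/\min(s,\gamma)}$ if $\gamma\ne s$, and of order $r^{1/s}\ln r$ if $\gamma=s$.

(ii) Write $\xi=e^y$. A grid with $n$ nodes and largest node $e^z$ satisfies
$$\tfrac12\,n\,e^{-|y-z|}\le\xi\tau(\xi)\le2n(1+\ln n)\,e^{-|y-z|}. \tag{21}$$
The lower bound comes from (17). The upper bound comes from $2\lambda/(\lambda^2+\xi^2)\le\min(2/\lambda,2\lambda/\xi^2)$.

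We reduce the claim to a covering problem. For real $a$ and $Y>0$ put
$$d(y)=a-y-\tfrac2p(Y-y),\qquad I(z)=\{y:|y-z|\le d(y)\}.$$
The slope of $d$ lies in $(-1,1)$. A nonempty $I(z)$ is therefore an interval $[y',y'']$ with $z-y'=d(y')$ and $y''-z=d(y'')$. Solving these equations gives
$$y'=y''-p\,d(y''),\qquad d(y')=(p-1)\,d(y'').$$
Every $y''$ with $d(y'')\ge0$ occurs, and $y'$ is an increasing function of $y''$. So the best way to cover $[0,Y]$ is to lay such intervals end to end, starting from $Y$. Since $d(Y)=a-Y$, it follows that $k$ of them can cover $[0,Y]$ if and only if
$$p(a-Y)\sum_{j=0}^{k-1}(p-1)^j\ge Y,\qquad\text{that is,}\qquad sY\le\kappa_ka. \tag{22}$$

Given a union of $k$ grids, define $Y$ by $e^{sY}=2^{-\gamma-1}R$. We may assume that $Y>0$. For $0\le y\le Y$, the definition of $R$ gives $1+\tau(\xi)\ge2e^{(2/p)(Y-y)}$, and hence $\xi\tau(\xi)\ge e^{y+(2/p)(Y-y)}$. By the upper bound in (21), the intervals $I(z)$ of the $k$ grids cover $[0,Y]$ when $e^a=2k\alpha(1+\ln\alpha)$. Thus (22) yields $R\lesssim(\alpha\ln\alpha)^{\kappa_k}$.

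Conversely, take $a=\ln\alpha$ and $sY=\kappa_ka$, and choose a cover $I(z_1),\dots,I(z_k)$ of $[0,Y]$. Use $k$ grids of $[\alpha/k]$ nodes each, with largest nodes in $[e^{z_j},2e^{z_j}]$. Choose these largest nodes with irrational ratios, so that the grids are disjoint. The lower bound in (21) gives $\xi^s\tau(\xi)^\gamma\gtrsim e^{sY}$ for $1\le\xi\le e^Y$. The remaining $\xi$ are handled as in (i), and so $R\gtrsim\alpha^{\kappa_k}$. The statement about the limit of $\kappa_k$ follows by summing the geometric series. □

## 5. Mean integrated squared errors of affine estimates

In this section $X_1,\dots,X_n$ are independent with density $f$, and $\widehat{\mathscr L}_\lambda=n^{-1}\sum_ie^{-\lambda X_i}$. Call an estimate *affine* if it has the form $u_0+\sum_{\lambda\in\Lambda}\widehat{\mathscr L}_\lambda u_\lambda$ with nonrandom functions $u_0,u_\lambda\in L_2(\mathbb R_+)$. The estimate $\hat f_{\alpha,b}$ is of this type.

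Fix a bounded kernel $K$ supported in $[0,1]$, with $\int K=1$ and $\int y^jK(y)\,dy=0$ for $1\le j<s$. Let $K_hu(x)=\int K(y)u(x+hy)\,dy$. Let $\hat P$ be the exponential sum (2) computed from the values $\widehat{\mathscr L}_\lambda$, and let $\hat f_{\Lambda,h}$ be the restriction of $K_h\hat P$ to $\mathbb R_+$.

**Theorem 8.** *Uniformly over all designs and all $n\ge1$,*
$$\inf_{\hat f\ \mathrm{affine}}\ \sup_{f\in\mathcal F}E\|\hat f-f\|^2\asymp R(\Lambda)^{-2}+n^{-2s/(2s+1)}.$$
*This order is attained by $\hat f_{\Lambda,h}$ with $h=n^{-1/(2s+1)}$.*

**Proof of Theorem 8.** We have $E\hat f_{\Lambda,h}=K_hP_\Lambda f$ on $\mathbb R_+$. By Taylor's formula and Theorem 1, the norm of the bias is at most
$$\|f-P_\Lambda f\|\int|K|+Ch^s\|f^{(s)}\|\lesssim R^{-1}+h^s.$$

If $\Pi(x,y)$ is the integral kernel of $P_\Lambda$, then $\hat P=n^{-1}\sum_i\Pi(\cdot,X_i)$. The integrated variance is therefore at most $n^{-1}\|K_hP_\Lambda\sqrt f\|_{HS}^2$. Here $\sqrt f$ acts by multiplication and $HS$ denotes the Hilbert–Schmidt norm on $L_2(\mathbb R)$.

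Let $\mathbf 1_-$ be multiplication by the indicator of $(-\infty,0)$. By (5), $P_\Lambda=U\mathbf 1_-U^*$ on $L_2(\mathbb R_+)$. Since $K_h$ commutes with $U$ and $U^*$,
$$K_hP_\Lambda\sqrt f=U\mathbf 1_-U^*K_h\sqrt f+U(K_h\mathbf 1_--\mathbf 1_-K_h)U^*\sqrt f.$$
Direct integration of the kernels gives
$$\|K_h\sqrt f\|_{HS}^2=\|K\|^2/h,\qquad\|K_h\mathbf 1_--\mathbf 1_-K_h\|_{HS}^2=\int_0^1yK(y)^2dy\le\|K\|^2.$$
So, for every design, the integrated variance is at most
$$n^{-1}\|K\|^2\big(h^{-1/2}+\sup\sqrt f\,\big)^2.$$
Together with (1), this proves the upper bound.

The mean of an affine estimate depends on $f$ only through the values $\mathscr L_\lambda f$, $\lambda\in\Lambda$. By Jensen's inequality its maximal risk is at least $\mathcal E(\Lambda,\mathcal F)^2\gtrsim R^{-2}$.

The remaining term is the classical lower bound for all estimates. On an interval where $f_0$ is bounded away from zero, add to $f_0$ of order $1/h$ disjoint smooth bumps with zero integral, width $h=n^{-1/(2s+1)}$, height $\varepsilon h^s$ and arbitrary signs. For small fixed $\varepsilon$ and large $n$, all these densities belong to $\mathcal F$. Changing one sign changes the density by order $h^{2s+1}$ in squared $L_2$-norm, and changes the law of the sample by $O(\varepsilon^2nh^{2s+1})=O(\varepsilon^2)$ in Kullback divergence. Assouad's lemma [12, Chapter 2] gives a risk $\gtrsim h^{2s}$. Smaller $n$ are covered because the minimax risk over all estimates does not increase with $n$. □

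**Remark 1.** Let $s=2$ and $\gamma>2$. By Theorems 5, 7 and 8, the least number of nodes with which an affine estimate has risk $O(n^{-4/5})$ on $\mathcal F$ is of order
$$n^{1/5}\ \text{ for free nodes},\qquad n^{(\gamma+1)/(5\gamma)}(\ln n)^{-1/2}\ \text{ for one scale}.$$
By Proposition 6, the estimate $\hat f_{\alpha,b}$ needs at least the square of the second order. In particular, with $\alpha\sim n^{2/5}$ it does not attain $n^{-4/5}$ on $\mathcal F$ for any nonrandom $b=b(n)$. This does not conflict with [1], where the risk is pointwise and the tail is exponential.

## 6. Conclusion

On polynomially weighted Sobolev balls, the value of a set of Laplace transform nodes is measured by the single number $R(\Lambda)$. The projection (2), which uses neither $s$ nor $\gamma$, is asymptotically optimal on $\mathcal W$ and optimal in order on $\mathcal F$.

The advice in [1] to take $b$ near 1 for long tails is confirmed and made exact: when $2\gamma>s$, the asymptotically optimal choice for the best method is $\ln b\sim c_\alpha$. However, no choice of $b$ makes the inversion used there optimal in order, and in this range equal spacing itself costs a power of $\alpha$.

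Our results concern the $L_2$-error, with exact or directly observed empirical values of the transform. For densities and general nodes, the asymptotic constant is determined only within a factor $\sqrt3$. The term $R^{-2}$ in the lower bound of Theorem 8 is proved only for affine estimates. The system (2) can be badly conditioned, and we make no claim about its stability under the errors that arise in indirect models.
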